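# On Partial Recovery in Batch-Processing Based Coded Computing: An Area Bound and the Constant π²/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *batch-processing based coded computing* (BPCC), workers stream coded results to a master, which recovers a matrix-vector product with $r$ entries from any $r$ results. Before that point, the master may be unable to decode any entry. In this paper, we study how many entries can be decoded exactly, in any order, along the way, whatever the speeds of the workers. We first prove an area bound on the recovery curve of every linear code under every decoder, which becomes tight when the number $N$ of workers is large compared with $r$. We then show that a sparse random code decodes $\min\{r,6n/\pi^2\}-o(r)$ entries from $n$ results, for any $N$ and any speeds independent of the code. Its overhead $\pi^2/6$ is optimal among linear codes when $N/r\to\infty$, and among linear codes with independent, identically distributed rows for every $N$. For large clusters of fixed size, we find the exact tradeoff between recovery targets at checkpoints whose ratios are integers, under a monotonicity condition on the targets. For such clusters the optimal overhead lies between $3/2-o(1)$ and $\pi^2/6$, and we leave its value open.

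## 1 Introduction

Coded distributed computing protects a large computation against slow or failed workers by giving them redundant linear combinations of the data [1], [2]. In the BPCC scheme of Wang *et al.* [3], a worker returns its results in batches while it is still computing. The master can therefore use the work of slow nodes, and it receives results almost from the start.

Wang *et al.* regard this early stream as a second benefit, since time-critical applications may act on partial information. However, a received result is not yet a decoded one. With a generic encoding matrix, fewer than $r$ results determine none of the $r$ output entries. Uncoded rows can be read at once, but workers that do not know each other's progress increasingly duplicate one another's rows.

In this paper, we ask how far early decoding can be pushed by redesigning the code. We describe a scheme by its *recovery profile* $z(t)$, the fraction of the entries guaranteed after $tr$ results, however these are split among the workers. Of special interest is output proportional to the work done, $z(t)=\min\{1,t/C\}$, where we call $C$ the *overhead*. Our contributions are the following.

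1. *An area bound for all linear codes.* If $N\ge Lr$, then every profile achievable by linear codes satisfies
$$\int_0^\infty \frac{z(t)+(1-z(t))\ln(1-z(t))}{t^2}\,dt\le 1+\frac1L .$$
The code and the decoder are otherwise arbitrary. For codes with independent, identically distributed (i.i.d.) rows, the bound holds with right side $1$ for every $N$.

2. *A matching scheme.* The Luby Transform (LT) code that has degree $d$ with probability $6/(\pi^2d^2)$ has overhead $\pi^2/6\approx1.645$ for every $N$. Hence $\pi^2/6$ is exactly the smallest overhead that linear codes can guarantee for all cluster sizes. More generally, LT codes that satisfy a regularity condition attain area $1$ with the peeling decoder.

3. *An exact tradeoff for clusters of fixed size.* Consider checkpoints each of which is an integer multiple of the previous one, with targets that satisfy a monotonicity condition. We determine which targets linear codes can meet for every fixed $N$. For example, finishing after $(1+\varepsilon)r$ results, with $0<\varepsilon<1$, allows a fraction $\sqrt\varepsilon$ of the entries halfway, and no more.

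All results concern exact recovery of entries as $r\to\infty$. The lower bounds are for the worst pattern of speeds, not for a cluster with known speed distributions.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Work

Partial results from slow workers are exploited in [3], [4], [5], with the aim of recovering the whole product. Ozfatura *et al.* [6] design codes from which many entries can be read earlier. Another line of work asks for outputs in a prescribed order of importance [7], [8], [9], [10]. Here any entries will do, and different progress patterns may yield different entries.

Our question is closest to the *intermediate performance* of LT codes [11]. Building on the peeling analysis of Darling and Norris [12], Sanghavi [13] bounded the number of symbols needed to decode one given fraction of the source. Degree distributions for several targets were designed in [14], [15]. These works concern LT ensembles with peeling or simpler decoders. Within that class, the constant $\pi^2/6$ follows by integrating the known peeling condition. The main new point here is a matching converse for arbitrary linear codes and decoders.

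For linear systematic codes of fixed rate, Roozbehani and Polyanskiy [16] bound the performance at one erasure probability in terms of that at another. Our bound constrains the whole curve and is attained. It is in the spirit of the area theorem of [17], but it concerns the source entries rather than the code symbols. Its key ingredient is a concavity property of matroid rank, found by Dughmi, Roughgarden and Yan [18] in their work on auctions. To our knowledge, this property has not been applied to intermediate performance.

For fixed $N$, our problem is related to erasure multiple descriptions, which Ahmed and Wagner [19] studied in the case of no excess rate. As in their work, our fixed-$N$ converse rests on the fact that entries decoded by disjoint groups of workers force redundancy. We allow excess rate and any number of checkpoints, in the limit of many workers. The matching construction adapts the layered binning of Puri, Pradhan and Ramchandran [20].

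## 3 System Models

In this section, we describe the computing system, present two coding schemes, and formulate the problem.

### 3.1 Computing System

A master and $N$ workers compute $\boldsymbol y=\boldsymbol A\boldsymbol x\in\mathbb F^r$. Here $\mathbb F$ is a field, for instance $\mathbb R$, and $\boldsymbol A$ has full row rank. We write $[n]=\{1,\dots,n\}$.

A *linear code* gives worker $i$ a list of coefficient vectors $\boldsymbol h_{i,1},\boldsymbol h_{i,2},\ldots\in\mathbb F^r$, called *rows*. The worker returns the results $(\boldsymbol h_{i,k}^T\boldsymbol A)\boldsymbol x$ in this order, one at a time, which is the finest batching allowed in [3]. There is no feedback. We do not limit the length of the lists, since truncating them only removes progress patterns.

A *progress vector* $\boldsymbol n=(n_1,\dots,n_N)$ records how many results each worker has delivered, and $|\boldsymbol n|=\sum_i n_i$. With $\boldsymbol e_u$ the $u$th unit vector, the entries determined by these results are

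$$D(\boldsymbol n)=\{u\in[r]:\ \boldsymbol e_u\in\operatorname{span}\{\boldsymbol h_{i,k}:i\in[N],\,k\le n_i\}\}.$$

Every bound on $|D(\boldsymbol n)|$ therefore applies to every decoder. The code may be random, in which case the progress vector does not depend on its randomness.

### 3.2 Computing Schemes

*Dense coding.* In the analysis of [3], any $r$ rows are linearly independent, so $D(\boldsymbol n)=[r]$ once $|\boldsymbol n|\ge r$.

*LT coding.* Let $\Omega(v)=\sum_{d\ge1}\Omega_dv^d$ be a probability generating function. Each row independently receives $d$ *sockets* with probability $\Omega_d$, and each socket takes an independent uniform value in $[r]$. The row is the indicator vector of the set of these values. The *peeling decoder* repeatedly finds a received row that contains exactly one unknown entry and solves for it.

### 3.3 Problem Formulation

Consider a sequence of codes indexed by $r$, with $N=N(r)$ workers. Define

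$$Z_r(t)=\inf_{|\boldsymbol n|\ge tr}\frac{\mathbb E|D(\boldsymbol n)|}{r}.\tag{1}$$

A *profile* is a nondecreasing function $z:(0,\infty)\to[0,1]$. The codes *achieve* $z$ if $\liminf_{r\to\infty}Z_r(t')\ge z(t)$ whenever $t'>t$. They have *overhead* $C$ if they achieve $\min\{1,t/C\}$.

We seek the achievable profiles and the infimum $C^*$ of the achievable overheads. For comparison, a central queue that hands out uncoded rows on demand has overhead $1$.

## 4 Main Results

In this section, we first bound the achievable profiles and give a matching scheme. We then turn to clusters of fixed size and compare the results with BPCC.

### 4.1 Notation

Let $\varphi(z)=z+(1-z)\ln(1-z)$, with $\varphi(1)=1$. This function is increasing and convex on $[0,1]$, with $\varphi(0)=0$ and $\varphi'(z)=-\ln(1-z)$. The *area* of a profile is

$$\mathcal A(z)=\int_0^\infty\frac{\varphi(z(t))}{t^2}\,dt.$$

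Let $\xi(v)=\inf\{t:z(t)>v\}$, with $\inf\emptyset=\infty$. Writing $\varphi(z(t))=\int_0^{z(t)}\varphi'(v)\,dv$ and exchanging the integrals gives

$$\mathcal A(z)=\int_0^1\frac{-\ln(1-v)}{\xi(v)}\,dv.\tag{2}$$

### 4.2 A Bound for All Linear Codes

We begin with an inequality for an arbitrary finite list of vectors.

**Lemma 1.** *Let $\boldsymbol h_1,\dots,\boldsymbol h_Q\in\mathbb F^r$. Keep each vector independently with probability $1-e^{-tr/Q}$, and let $z_u(t)$ be the probability that $\boldsymbol e_u$ lies in the span of the kept vectors. Then*

$$\frac1r\sum_{u=1}^r\mathcal A(z_u)\le1.$$

Applying Lemma 1 to the first rows of the workers gives the converse.

**Theorem 2.** *Let $L>0$, and suppose that $N\ge Lr$ for all large $r$. If linear codes, random or deterministic and over any field, achieve the profile $z$, then*

$$\mathcal A(z)\le1+\frac1L.$$

*This holds even if the infimum in (1) is restricted to $\boldsymbol n\in\{0,1\}^N$.*

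In two common situations, no condition on $N$ is needed.

**Corollary 2.1.** *Let $N\ge1$ be arbitrary.*

*(a) If codes with i.i.d. rows achieve $z$, then $\mathcal A(z)\le1$. The rows may have any distribution on $\mathbb F^r$.*

*(b) Suppose that results can be lost or reordered, so that the infimum in (1) runs over all sets of at least $tr$ rows. If linear codes with at least $Lr$ rows in total achieve $z$, then $\mathcal A(z)\le1+1/L$.*

### 4.3 A Scheme with Proportional Output

The next lemma is a finite-length form of the known peeling condition [12], [13]. We prove it because we need an exponentially small failure probability.

**Lemma 3.** *Let $n\ge1$, $K\in[r]$ and $\gamma>0$ satisfy*

$$\exp\left(-\frac nr\,\Omega'\!\left(\frac kr\right)\right)\le1-\frac kr-\gamma,\qquad k=0,\dots,K-1.$$

*Then peeling recovers at least $K$ entries from $n$ LT rows, except with probability at most $r\exp(-\gamma^2r^2/(2n))$.*

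**Theorem 4.** *Use LT coding with $\Omega_d=6/(\pi^2d^2)$. For all $r$ and $N$, every $\epsilon\in(0,1)$ and every progress vector $\boldsymbol n$, peeling recovers at least*

$$\min\left\{r,\ \frac{6}{\pi^2}|\boldsymbol n|\right\}-\epsilon r$$

*entries, except with probability at most $re^{-\epsilon^4r/16}$. In particular, these codes have overhead $\pi^2/6$. If $N=o(r)$, deterministic codes achieve the same overhead.*

The scheme uses no information about the speeds, and a row has $O(\log r)$ nonzero coefficients on average.

### 4.4 Optimality Analysis

Theorems 2 and 4 determine the optimal overhead. The same argument shows that a whole family of LT profiles cannot be improved.

**Theorem 5.**

*(a) If $N\ge Lr$ for all large $r$, then*

$$\frac{L}{L+1}\cdot\frac{\pi^2}{6}\le C^*\le\frac{\pi^2}{6}.$$

*In particular, $C^*=\pi^2/6$ when $N/r\to\infty$. Among codes with i.i.d. rows, the optimal overhead is $\pi^2/6$ for every $N$.*

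*(b) Suppose that $\Omega_1>0$ and that $\xi_\Omega(v)=-\ln(1-v)/\Omega'(v)$ is strictly increasing on $[0,1)$. Then LT coding with peeling achieves*

$$z_\Omega(t)=\sup\{v\in[0,1):\xi_\Omega(v)\le t\},$$

*and $\mathcal A(z_\Omega)=1$. When $N/r\to\infty$, linear codes achieve no profile $z\ge z_\Omega$ other than $z_\Omega$ itself.*

Thus, in the setting of (b), any gain at one point of the curve from precoding, algebraic structure or a stronger decoder must be paid for at another point.

### 4.5 Analysis of the Impact of the Cluster Size

We now let $N$ be fixed, so that each worker holds many rows. Choose checkpoints $0<t_1<\dots<t_J$ and targets

$$z_j=1-e^{-\theta_jt_j},\qquad 0=\theta_0<\theta_1\le\dots\le\theta_J\le\infty.\tag{3}$$

The ordering of the $\theta_j$ is the monotonicity condition mentioned in the Introduction. It says that the undecoded fraction falls at least exponentially. Codes *meet the targets* if they achieve a profile with $z(t_j)\ge z_j$ for all $j$. Define

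$$\Lambda=\sum_{j=1}^J\frac{e^{-\theta_{j-1}t_j}-e^{-\theta_jt_j}}{t_j}.$$

This is again an area. It belongs to the profile that is $0$ before $t_1$ and $1-e^{-\theta_jt}$ on $[t_j,t_{j+1})$, where $t_{J+1}=\infty$.

**Theorem 6.** *Consider targets of the form (3).*

*(a) If $\Lambda\le1$ and $\mathbb F$ is infinite, then for every fixed $N$ there are deterministic linear codes that meet the targets.*

*(b) If $\Lambda>1$ and every ratio $t_{j+1}/t_j$ is an integer, then there are constants $N_0$ and $L$ such that no linear codes with $N\ge N_0$ meet the targets. This holds even if (1) is restricted to progress vectors with all $n_i\le\lceil Lr/N\rceil$.*

**Corollary 6.1.**

*(a) Let $\mathbb F$ be infinite, let $c\ge2$ be an integer, and let $z\in(0,1)$. The targets $z$ at $T/c$ and $1$ at $T$ can be met for every fixed $N$ if and only if*

$$T\ge cz+(1-z)^c.$$

*(b) The optimal overhead $C_N^*$ for fixed $N$ satisfies $C_N^*\le\pi^2/6$ and $\liminf_{N\to\infty}C_N^*\ge3/2$.*

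### 4.6 Comparison with BPCC

Table 1 lists three profiles of area exactly $1$. Dense BPCC spends the entire area on finishing after $r$ results.

**Table 1.** Three profiles of area $1$.

| Scheme | $z(t)$ | $z(1/2)$ | $z(1)$ | $z(\pi^2/6)$ |
|---|---|---|---|---|
| Dense BPCC | $\mathbf 1\{t\ge1\}$ | 0 | 1 | 1 |
| Uncoded random rows | $1-e^{-t}$ | 0.393 | 0.632 | 0.807 |
| Theorem 4 | $\min\{1,6t/\pi^2\}$ | 0.304 | 0.608 | 1 |

For $c=2$, the condition in Corollary 6.1(a) reads $T\ge1+z^2$. Hence linear codes that keep the threshold of BPCC can guarantee only a vanishing fraction of the entries halfway, as $N\to\infty$. The experiments in [3] allow $1.13\,r$ results. With that allowance, the largest fraction that can be guaranteed halfway for every fixed $N$ is $\sqrt{0.13}\approx36\%$.

## 5 Conclusion

In this paper, we studied how much of a product can be decoded while coded results are still arriving. An area bound governs all linear codes when workers are plentiful, and a family of LT codes attains it. As a consequence, output proportional to the work done costs exactly a factor $\pi^2/6$ if it is to be guaranteed for all cluster sizes.

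For large clusters of fixed size, we proved that the area condition is exact at checkpoints with integer ratios. We did not prove it for arbitrary profiles there, because the concavity behind Lemma 1 can fail when rows arrive in groups. Whether $C_N^*$ tends to $\pi^2/6$ remains open.

## Appendix

### Proof of Lemma 1

Extend the list by $\boldsymbol h_{Q+u}=\boldsymbol e_u$ for $u\in[r]$. For $\boldsymbol\omega\in[0,\infty)^{Q+r}$, keep each vector $\boldsymbol h_j$ independently with probability $1-e^{-\omega_j}$. Let $Y$ be the span of the kept vectors, and define the smooth function $F(\boldsymbol\omega)=\mathbb E\dim Y$.

**Step 1: To prove that $F$ is concave.** This is the result of [18], whose short argument we repeat. For any function $f$ of $Y$, conditioning on whether $\boldsymbol h_j$ is kept gives

$$\frac{\partial}{\partial\omega_j}\mathbb Ef(Y)=\mathbb E\big[f(Y+\mathbb F\boldsymbol h_j)-f(Y)\big].$$

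Applying this twice, we obtain

$$\partial_jF=\Pr[\boldsymbol h_j\notin Y],\qquad \partial_k\partial_jF=-\Pr[\boldsymbol h_j\notin Y,\ \boldsymbol h_j\in Y+\mathbb F\boldsymbol h_k].\tag{4}$$

The last event says that $\boldsymbol h_j$ and $\boldsymbol h_k$ are nonzero and proportional in $\mathbb F^r/Y$. For fixed $Y$, this is an equivalence relation on the indices $j$ with $\boldsymbol h_j\notin Y$. Hence, for every real vector $\boldsymbol a$,

$$\sum_{j,k}a_ja_k\,\partial_j\partial_kF=-\,\mathbb E\sum_{\text{classes }P}\Big(\sum_{j\in P}a_j\Big)^2\le0.$$

**Step 2: To compare the code with uncoded rows.** Let $\boldsymbol\omega(t)$ equal $tr/Q$ on the first $Q$ coordinates and $0$ on the others. Put $G(t)=F(\boldsymbol\omega(t))$. By (4),

$$\partial_{Q+u}F(\boldsymbol\omega(t))=1-z_u(t).$$

This is positive, because with positive probability no vector is kept. Set $\lambda_u=-\ln(1-z_u(t))$. Let $\boldsymbol\nu$ equal $0$ on the first $Q$ coordinates and $\lambda_u$ on coordinate $Q+u$. The unit vectors are linearly independent, so

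$$F(\boldsymbol\nu)=\sum_u(1-e^{-\lambda_u})=\sum_uz_u(t).$$

A concave function lies below its tangent plane. Using the tangent plane at $\boldsymbol\omega(t)$, we get

$$\sum_uz_u(t)\le G(t)-tG'(t)+\sum_u\lambda_u(1-z_u(t)).$$

Equivalently,

$$\sum_u\varphi(z_u(t))\le G(t)-tG'(t)=-t^2\frac{d}{dt}\frac{G(t)}t.$$

**Step 3: To integrate.** The dimension of $Y$ is at most the number of kept vectors, so $0\le G(t)\le tr$. For $0<a<b$ it follows that

$$\sum_u\int_a^b\frac{\varphi(z_u(t))}{t^2}\,dt\le\frac{G(a)}a-\frac{G(b)}b\le r.$$

Letting $a\to0$ and $b\to\infty$ proves the lemma. ∎

### Proof of Theorem 2

Take $Q=\lceil Lr\rceil$ of the workers. Let each of them independently deliver its first row with probability $1-e^{-tr/Q}$, and let nothing else be delivered. Denote the expected fraction of decodable entries by $\bar z_r(t)$, which is nondecreasing in $t$.

Apply Lemma 1 to each realization of the code. Jensen's inequality over the entries and the code gives $\mathcal A(\bar z_r)\le1$. By Fatou's lemma, the profile $z^\circ=\liminf_r\bar z_r$ satisfies $\mathcal A(z^\circ)\le1$.

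Let $\xi$ and $\xi^\circ$ be the inverses of $z$ and $z^\circ$, as defined in Section 4.1. We claim that

$$\frac1{\xi^\circ(v)}\ge\frac1{\xi(v)}-\frac1L.\tag{5}$$

This is trivial if $\xi(v)\ge L$. Otherwise, take any $t>\xi(v)/(1-\xi(v)/L)$. The number of delivered results divided by $r$ converges in probability to

$$L(1-e^{-t/L})\ge\frac{t}{1+t/L}>\xi(v).$$

Choose $s$ and $s'$ with $\xi(v)<s<s'<L(1-e^{-t/L})$. Since the progress vector is independent of the code,

$$z^\circ(t)\ge\liminf_rZ_r(s')\ge z(s)>v.$$

Thus $\xi^\circ(v)\le t$, which proves (5).

Now multiply (5) by $-\ln(1-v)$, whose integral over $[0,1]$ is $1$, and integrate. By (2), $1\ge\mathcal A(z^\circ)\ge\mathcal A(z)-1/L$. ∎

### Proof of Corollary 2.1

(a) For i.i.d. rows, $\mathbb E|D(\boldsymbol n)|$ depends only on $|\boldsymbol n|$. The same row distributions therefore achieve $z$ with $N=r^2$ workers, and Theorem 2 applies for every $L$.

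(b) Regard each row as the first row of a separate worker, and apply the last sentence of Theorem 2. ∎

### Proof of Lemma 3

We expose the rows in stages $k=0,\dots,r-1$, while building sets $\emptyset=D_0\subset D_1\subset\cdots$ with $|D_k|=k$. Initially no row is *released* and no entry is *marked*. Stage $k$ proceeds as follows.

1. List the entries outside $D_k$, with the unmarked ones first.
2. For every unreleased row, reveal which of its sockets lie in $D_k$. If exactly one lies outside, release the row, reveal the value of that socket, and mark that entry.
3. Form $D_{k+1}$ by adding a marked entry outside $D_k$ if there is one, and any entry outside $D_k$ otherwise.

Let $U_k$ be the number of unmarked entries outside $D_k$ after step 2. Suppose that $U_k<r-k$ for all $k<K$. Then step 3 adds a marked entry at each of these stages. A row released at stage $k$ contains only the entry that it marks and entries of $D_k$. By induction, peeling recovers all of $D_K$.

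For row $j$, set $X_j=(k,i)$ if it is released at stage $k$ and marks the $i$th entry of that stage's list. Set $X_j=*$ if it is never released. Given everything revealed through stage $k$, the sockets of unreleased rows that lie outside $D_k$ are independent and uniform on $[r]\setminus D_k$. The number of such sockets in each row therefore evolves by independent thinning, with probabilities that depend only on the stage. At release, the position $i$ is uniform on $[r-k]$. Hence the $X_j$ are i.i.d.

A row is released at stage $k\ge1$ when exactly one of its sockets lies outside $D_k$ and the others do not all lie in $D_{k-1}$. Thus

$$\Pr[X_j=(k,i)]=\frac1r\left[\Omega'\!\left(\frac kr\right)-\Omega'\!\left(\frac{k-1}r\right)\right],\qquad i\in[r-k].\tag{6}$$

For $k=0$, the same formula holds with the second term omitted.

With $U_{-1}=r$, we have

$$U_k=\#\big\{i\le\min(U_{k-1},r-k):\ X_j\ne(k,i)\text{ for all }j\big\}.\tag{7}$$

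Condition on the release stages. By (7), the conditional mean of $U_k$ is at most $r$ times a product with one factor $1-1/(r-l)$ for every row released at a stage $l\le k$. Averaging over the independent rows and telescoping (6) gives, for $k<K$,

$$\mathbb EU_k\le r\left(1-\frac{\Omega'(k/r)}r\right)^n\le r-k-\gamma r.$$

The recursion (7) is $1$-Lipschitz in $U_{k-1}$. Deleting or inserting one $X_j$ thus changes $U_k$ by at most $1$, and altering one changes it by at most $2$. McDiarmid's inequality [21] states that a function of $n$ independent variables with differences bounded by $c$ exceeds its mean by $\sigma$ or more with probability at most $\exp(-2\sigma^2/(nc^2))$. Therefore

$$\Pr[U_k\ge r-k]\le\exp\left(-\frac{\gamma^2r^2}{2n}\right).$$

A union bound over $k<K$ completes the proof. ∎

### Proof of Theorem 4

Let $s=\min\{1,6|\boldsymbol n|/(\pi^2r)\}$. We may assume that $s>\epsilon$. Use $n=\min\{|\boldsymbol n|,2r\}$ of the received rows, so that $n/r\ge\pi^2s/6$. The degree distribution gives

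$$\Omega'(v)=\frac6{\pi^2}\,g(v),\qquad g(v)=\frac{-\ln(1-v)}v\ge1,$$

where $g(0)=1$. For $0\le v\le s-\epsilon$, we have

$$e^{-(n/r)\Omega'(v)}\le e^{-sg(v)}=(1-v)e^{-(s-v)g(v)}\le(1-v)e^{-\epsilon}\le1-v-\frac{\epsilon^2}2.$$

The last step uses $1-e^{-\epsilon}\ge\epsilon/2$ and $1-v\ge\epsilon$. Lemma 3, with $K=\lceil(s-\epsilon)r\rceil$ and $\gamma=\epsilon^2/2$, gives the stated probability.

If $N=o(r)$, there are $\binom{2r+N}{N}=e^{o(r)}$ progress vectors with $|\boldsymbol n|\le2r$. Let $\epsilon\to0$ slowly enough that the union bound over them is less than $1$. Then some realization of the code works for all of them. It also works for all larger progress vectors, since further rows cannot reduce the peeled set. ∎

### Proof of Theorem 5

(a) The profile $\min\{1,t/C\}$ has $\xi(v)=Cv$. By (2), its area is

$$\frac1C\int_0^1\frac{-\ln(1-v)}v\,dv=\frac1C\sum_{d\ge1}\frac1{d^2}=\frac{\pi^2}{6C}.$$

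The lower bounds follow from Theorem 2 and Corollary 2.1(a). The upper bound is Theorem 4.

(b) Fix $t$ and $0<v_0<z_\Omega(t)$. On $[0,v_0]$ we have $\xi_\Omega(v)<t$, that is, $e^{-t\Omega'(v)}<1-v$. By compactness, this inequality holds with a margin $\gamma>0$. Lemma 3, with $n=\lceil tr\rceil$ and $K=\lceil v_0r\rceil$, shows that $z_\Omega$ is achieved. By (2),

$$\mathcal A(z_\Omega)=\int_0^1\Omega'(v)\,dv=1.$$

Suppose that $N/r\to\infty$ and that $z\ge z_\Omega$ is achievable. Theorem 2 gives $\mathcal A(z)\le1$. Since $\varphi$ is strictly increasing, $z=z_\Omega$ almost everywhere. As $z$ is monotone and $z_\Omega$ is continuous, they agree everywhere. ∎

### Proof of Theorem 6

**Step 1: To prove (a).** Fix $\delta>0$, and put

$$k_j=\lceil t_j/\delta\rceil,\qquad w_j=\frac{e^{-\theta_{j-1}k_j\delta}-e^{-\theta_jk_j\delta}}{k_j}.$$

The list of each worker consists of $k_J$ batches, followed by zero rows. For each batch $a$ and entry $u$, draw an independent exponential variable $E_{a,u}$ of mean $1$. Define

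$$B_{a,j}=\{u:E_{a,u}\le\theta_j\delta\},\qquad B_{S,j}=\bigcup_{a\in S}B_{a,j}$$

for a set $S$ of batches. Note that $B_{a,0}=\emptyset$ almost surely. For each $j\in[J]$, batch $a$ contains $\lceil(w_j+\delta^2)r\rceil$ rows of *level* $j$, all supported on $B_{a,j}$.

Let $|S|=k_j$. Assign each $u\in B_{S,j}\setminus B_{S,j-1}$ to the batch $a\in S$ with the smallest $E_{a,u}$. Then $u\in B_{a,j}$. By symmetry, the number of entries assigned to a given batch is binomial with parameters $r$ and $w_j$. Also, each entry lies in $B_{S,j}$ independently with probability at least $z_j$.

The number of triples $(j,S,a)$ does not depend on $r$. By the law of large numbers, for large $r$ we can fix the variables $E_{a,u}$ so that, for every such triple,

- at most $(w_j+\delta^2)r$ entries are assigned to $a$, and
- $|B_{S,j}|\ge(z_j-\delta)r$.

The entries of $B_{S,j}\setminus B_{S,j-1}$ can then be matched to distinct level-$j$ rows of $S$ whose supports contain them. The corresponding square minor is a nonzero polynomial in the coefficients of the rows. There are finitely many such minors and $\mathbb F$ is infinite, so some choice of coefficients makes all of them nonzero.

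We claim that any set $S$ of $k_j$ batches determines the entries in $B_{S,j}$. For $j\ge2$, each batch of $S$ lies in a subset of $S$ of size $k_{j-1}$, so by induction the entries in $B_{S,j-1}$ are determined. For $j=1$ that set is empty. Subtract these entries from the level-$j$ results. The nonzero minor then determines the rest of $B_{S,j}$, which proves the claim.

For large $r$, the common batch length $b$ satisfies

$$\frac br\le\sum_jw_j+(J+1)\delta^2=\delta\,(\Lambda+o(1)),$$

where $o(1)$ refers to $\delta\to0$. Any progress vector with $|\boldsymbol n|\ge(k_j+N)b$ contains at least $k_j$ complete batches. Since $N$ is fixed,

$$\frac{(k_j+N)b}{r}\le t_j\Lambda+o(1)\le t_j+o(1).$$

Letting $\delta\to0$ sufficiently slowly with $r$ proves (a).

**Step 2: To prove (b).** Let $c_j=t_{j+1}/t_j$, and define

$$\Psi(v_1,\dots,v_J)=\frac{v_J}{t_J}+\sum_{j<J}\frac{c_jv_j-1+(1-v_j)^{c_j}}{t_{j+1}}.$$

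This function is continuous and nondecreasing in each variable on $[0,1]^J$. Since $(1-z_j)^{c_j}=e^{-\theta_jt_{j+1}}$, we have $\Psi(z_1,\dots,z_J)=\Lambda>1$. Choose $\epsilon\in(0,1)$ such that

$$\Psi\big((1-\epsilon)z_1,\dots,(1-\epsilon)z_J\big)>1+3\epsilon.\tag{8}$$

Choose $L$ such that $L(1-e^{-(1+3\epsilon)t_j/L})\ge(1+2\epsilon)t_j$ for all $j$, and let $N_0=8L/(\epsilon^3t_1)$.

Suppose that codes with $N\ge N_0$ meet the targets. Put $b=\lceil Lr/N\rceil$ and $L'=Nb/r\ge L$. In *experiment $j$*, each worker independently delivers its first $b$ rows with probability $1-e^{-(1+3\epsilon)t_j/L'}$, and otherwise delivers nothing. Let $g_jr$ be the expected rank of the delivered rows, and let $v_jr$ be the expected number of decodable entries.

In experiment $j$, the mean of $|\boldsymbol n|/r$ lies between $(1+2\epsilon)t_j$ and $(1+3\epsilon)t_j$. Its variance is at most $4t_jb/r$. For large $r$ we have $b/r\le\epsilon^3t_1/4$, so Chebyshev's inequality gives $|\boldsymbol n|\ge(1+\epsilon)t_jr$ with probability at least $1-\epsilon$. Hence

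$$\liminf_rv_j\ge(1-\epsilon)z_j,\qquad g_1\le(1+3\epsilon)t_1.\tag{9}$$

Since $c_j$ is an integer, experiment $j+1$ is distributed as the union of $c_j$ independent copies of experiment $j$, all using the same code. Let $W$ be the set of entries decodable in at least one copy. The function $1-(1-v)^{c_j}$ is concave, so Jensen's inequality over the entries and the code gives

$$\mathbb E|W|\le r\big(1-(1-v_j)^{c_j}\big).$$

Modulo the unit vectors indexed by $W$, each copy has rank at most its original rank minus the number of entries that it decodes. Therefore

$$g_{j+1}\le1-(1-v_j)^{c_j}+c_j(g_j-v_j).$$

Dividing by $t_{j+1}=c_jt_j$ and rearranging, we obtain

$$\frac{g_j}{t_j}-\frac{g_{j+1}}{t_{j+1}}\ge\frac{c_jv_j-1+(1-v_j)^{c_j}}{t_{j+1}}.$$

Sum over $j<J$ and use $g_J\ge v_J$. This yields $g_1/t_1\ge\Psi(v_1,\dots,v_J)$, which contradicts (8) and (9) for large $r$. ∎

### Proof of Corollary 6.1

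(a) Take $t_1=T/c$, $t_2=T$, $z_1=z$ and $z_2=1$. Then $\theta_2=\infty$, so (3) holds, and

$$\Lambda=\frac{cz+(1-z)^c}{T}.$$

Both directions follow from Theorem 6.

(b) The upper bound is Theorem 4. Codes with overhead $C$ meet the targets $z_j=2^{j-J}$ at the checkpoints $t_j=Cz_j$, for $j\in[J]$. These targets satisfy (3), because $-\ln(1-z)/z$ is increasing. All ratios $t_{j+1}/t_j$ equal $2$, and

$$\Lambda=\Psi(z_1,\dots,z_J)=\frac1C\Big(1+\sum_{j<J}\frac{z_j}2\Big)=\frac1C\Big(\frac32-2^{-J}\Big).$$

If $C<3/2$, then $\Lambda>1$ for large $J$. Theorem 6(b) then excludes overhead $C$ for all sufficiently large $N$. ∎
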